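\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\QQ}{{\bf Q}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\diag}{{\rm Diag}}

\title{Wyner's Common Information of Multivariate Gaussian Random Variables: A Proof by Sum and Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wyner's common information of two jointly Gaussian random vectors, whose nonzero canonical correlation coefficients $d_1,\ldots,d_n$ are all less than one, is known to be
$\frac12\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j}$.
A shorter proof is given, based on one observation: given any random variable (RV) that makes two vectors conditionally independent, their sum and their difference have the same conditional variance. The converse then follows from a single application of the maximum entropy bound, to the sum of the canonical variables. It needs no reduction to scalars, no parametrization of the auxiliary RV, and no optimization.

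The other parts of the main theorem of Charalambous and van Schuppen are also proved directly: the parametrized lower bound under conditional independence, its Gaussian realizations, and the reduction to diagonal parameters. Two hypotheses left implicit in their statement are made explicit. The same observation identifies all optimal auxiliary RVs, and gives a lower bound for non-Gaussian vectors with finite second moments.
\end{abstract}

\section{Introduction, Main Idea, Literature}

The common information of two RVs $X_1,X_2$ was introduced by Wyner \cite{wyner}, in connection with source coding for the network of Gray and Wyner \cite{gw}. Call an RV $W$ {\it admissible} if $X_1$ and $X_2$ are conditionally independent given $W$. Then
\begin{equation}
C_W(X_1,X_2)\triangleq\inf_{W\ {\rm admissible}}I(X_1,X_2;W). \label{def}
\end{equation}
For jointly Gaussian $X_1:\Omega\to\R^{p_1}$ and $X_2:\Omega\to\R^{p_2}$, the optimal $W$ is easy to guess. The work lies in the converse, which must cover every admissible $W$, Gaussian or not.

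This paper gives a short proof of the main theorem of Charalambous and van Schuppen \cite[Theorem~2.2]{cvs}, which evaluates (\ref{def}) and describes the associated realizations. Sections~\ref{cvf}--\ref{lit} contain the setting, the idea, and a comparison with earlier proofs. The results are stated in Section~\ref{results} and proved in Section~\ref{proofs}.

\subsection{The Canonical Variable Form}\label{cvf}

{\it Notation.} $X\in G(m,Q)$ means that $X$ is Gaussian with mean $m$ and variance matrix $Q\geq0$, possibly singular. The variance matrix of any RV $X$ is written $Q_X$, and $\KL$ is relative entropy. An auxiliary RV $W$ takes values in an arbitrary standard Borel space. If $U$ has finite differential entropy $H(U)$, then $H(U|W)=H(U)-I(U;W)$, which may be $-\infty$. We put $\ln0=-\infty$.

Let $(X_1,X_2)$ be jointly Gaussian with zero mean. As in \cite{cvs}, the theorem is phrased in Hotelling's canonical variables \cite{hotelling}, obtained by whitening each $X_i$ and taking the singular value decomposition of the cross-covariance. As in \cite{cvs}, we assume that no canonical correlation equals one; otherwise $C_W(X_1,X_2)\geq I(X_1;X_2)=\infty$. Each $X_i$ is then in one-to-one linear correspondence with a pair $(Y_i,P_i)$ of standard Gaussian vectors. The three RVs $(Y_1,Y_2)$, $P_1$, $P_2$ are independent, and
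\begin{align}
&Q_{Y_1}=Q_{Y_2}=I_n,\qquad \E[Y_1Y_2^T]=D,\nonumber\\
&D=\diag(d_1,\ldots,d_n),\qquad 0<d_j<1. \label{canon}
\end{align}
The $Y_i$ are the {\it correlated parts} and the $P_i$ the {\it private parts}; in \cite{cvs} they are $X_{i2}^c$ and $X_{i3}^c$. We identify $X_i$ with $(Y_i,P_i)$ and write $P=(P_1,P_2)$.

\subsection{The Sum and the Difference}\label{idea}

By (\ref{canon}),
\begin{equation}
Q_{Y_1+Y_2}=2(I_n+D),\qquad Q_{Y_1-Y_2}=2(I_n-D). \label{sumdiff}
\end{equation}
If $W$ is admissible, the errors made in estimating $Y_1$ and $Y_2$ from $W$ are uncorrelated. So $W$ estimates the sum exactly as well as it estimates the difference. The difference can be estimated with error variance $2(I_n-D)$ without any observation. Hence $W$ reduces the variance of the sum from $2(I_n+D)$ to at most $2(I_n-D)$, and this takes at least
\[
\frac12\ln\frac{\det(I_n+D)}{\det(I_n-D)}
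\]
nats. This is the whole converse. It is written out in Lemma~\ref{key} and display (\ref{converse}).

\subsection{Earlier Proofs}\label{lit}

The scalar formula is due to Xu, Liu and Chen \cite{xlc}, and the vector formula to Satpathy and Cuff \cite{sc}. The argument of \cite{sc} is called incomplete in \cite{cvs}. In our reading its converse covers every admissible $W$, and it is the simplest earlier proof that we know. It has four steps.
\begin{enumerate}
\item The chain rule reduces the problem to $n$ scalar pairs.
\item The information about each pair is split into marginal informations, which are bounded in terms of two mean-square errors $\delta_{1,j},\delta_{2,j}$.
\item The Cauchy--Schwarz inequality gives the constraint $d_j^2\leq(1-\delta_{1,j})(1-\delta_{2,j})$.
\item The product $\delta_{1,j}\delta_{2,j}$ is maximized under this constraint, by calculus or, as in \cite{xlc}, by the arithmetic-geometric mean inequality.
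\end{enumerate}
We borrow from \cite{xlc,sc} the use of conditional means and of a Gaussian bound on the estimation error. Applying that bound to the sum removes steps 1 and 4 and the splitting in step 2. It also replaces the nonlinear constraint of step 3 by a linear identity.

The proof in \cite{cvs} optimizes over the Gaussian realizations parametrized by van Putten and van Schuppen \cite{vpvs}. A variant in \cite{report} uses a determinant inequality of Hua. Sula and Gastpar \cite{sg} use factorization of convex envelopes, which also solves a relaxed problem not treated here. For several scalar Gaussian RVs, a maximum entropy argument credited to J.~Chen and C.~Nair reduces the common information to a matrix optimization; see \cite[Theorem~25]{lccv}. More recently Yu \cite[Lemmas~3 and~4]{yu}, in work on exact common information, bounds $H(Y_1|W)+H(Y_2|W)$ for $D=\rho I_n$ by a Schur complement followed by an optimization over eigenvalues. Our proof of part (a) below parallels that Schur complement step. The converse does not use part (a).

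The equality of the error variances of a sum and a difference is classical; it underlies Rulon's split-half formula in test theory \cite{rulon}. We have not seen it used to evaluate (\ref{def}).

\section{Main Results}\label{results}

Following \cite{vpvs,cvs}, define
\[
\QQ\triangleq\big\{Q\in\R^{n\times n}\,\big|\;Q=Q^T,\ D\leq Q\leq D^{-1}\big\},
\]
and for symmetric $Q>0$ put
\begin{align*}
K_1(Q)&\triangleq I_n-D^{1/2}Q^{-1}D^{1/2},\\
K_2(Q)&\triangleq I_n-D^{1/2}QD^{1/2}.
\end{align*}
Note that $K_1(Q)\geq0$ if and only if $Q\geq D$, and $K_2(Q)\geq0$ if and only if $Q\leq D^{-1}$. For $Q\in\QQ$ and any RV $W$, let
\begin{align*}
F(Q)&\triangleq\frac12\sum_{j=1}^n\ln(1-d_j^2)-\frac12\ln\det\big(K_1(Q)K_2(Q)\big),\\
L(W)&\triangleq H(Y_1,Y_2)-H(Y_1|W)-H(Y_2|W).
\end{align*}
Both may equal $+\infty$.

\begin{theorem}\label{main}
Let $(X_1,X_2)$ be jointly Gaussian, with zero mean and no canonical correlation equal to one. In (a)--(c) let $n\geq1$.

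(a) Every RV $W$ satisfies
\begin{equation}
I(X_1,X_2;W)\geq I(Y_1,Y_2;W)\geq L(W). \label{chain}
\end{equation}
The first inequality is an equality if $P$ is independent of $(Y_1,Y_2,W)$. If $Y_1,Y_2$ are conditionally independent given $W$, then $V\triangleq D^{-1/2}\E[Y_2|W]$ has variance $Q_V\in\QQ$, and
\begin{equation}
L(W)\geq F(Q_V). \label{param}
\end{equation}
If in addition $W$ is $\R^n$-valued and $(Y_1,Y_2,W)$ is jointly Gaussian, then $V$ is an invertible affine function of $W$, and (\ref{param}) is an equality.

(b) The second inequality in (\ref{chain}) is an equality whenever $Y_1,Y_2$ are conditionally independent given $W$. For $Q\in\QQ$, take mutually independent $P$, $W\in G(0,Q)$ and $Z_i\in G(0,K_i(Q))$, $i=1,2$, and set
\begin{equation}
Y_1=D^{1/2}Q^{-1}W+Z_1,\qquad Y_2=D^{1/2}W+Z_2. \label{real}
\end{equation}
This realizes the distribution of $(X_1,X_2)$, with $W$ admissible and $I(X_1,X_2;W)=L(W)=F(Q)$.

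(c) If $Q\in\QQ$, then its diagonal part $Q^*=\diag(Q_{11},\ldots,Q_{nn})$ belongs to $\QQ$, and $F(Q)\geq F(Q^*)$. The value $F(Q^*)$ is attained by (\ref{real}) with parameter $Q^*$.

(d) The common information is
\begin{equation}
C_W(X_1,X_2)=\frac12\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j}, \label{formula}
\end{equation}
which is zero if $n=0$. For $n\geq1$ it is attained by (\ref{real}) with $Q=I_n$.
\end{theorem}

\begin{remark}
The four parts correspond to those of \cite[Theorem~2.2]{cvs}. In the basis used there for a Gaussian $W$, one has $V=W$ and so $Q_V=Q_W$. Part (a) there displays two equalities whose hypotheses are implicit, and neither holds for arbitrary $W$.

(i) $I(X_1,X_2;W)=I(Y_1,Y_2;W)$ fails for $W=P_1$, if $P_1$ is present, since the two sides are $\infty$ and $0$.

(ii) $L(W)=F(Q_W)$ refers to the Gaussian family with conditional independence. For $W$ independent of $(X_1,X_2)$ one has $L(W)=-I(Y_1;Y_2)<0$, whereas $F>0$ on $\QQ$ by (b) and (d).
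\end{remark}

The proof of (d) has two further consequences. The first says that an optimal $W$ carries the optimal Gaussian RV and no other information about the sources.

\begin{proposition}\label{unique}
In the setting of Theorem~\ref{main}, with $n\geq1$, an admissible $W$ attains (\ref{formula}) if and only if
\[
Y_i=D^{1/2}W^*+Z_i,\qquad i=1,2,
\]
where $W^*\in G(0,I_n)$ is a function of $W$, $Z_i\in G(0,I_n-D)$, and $W,Z_1,Z_2,P$ are mutually independent.
\end{proposition}

\begin{proposition}\label{nongauss}
Let $X_1,X_2$ be RVs, not necessarily Gaussian. For $i=1,2$, let $Y_i$ be a zero-mean $\R^n$-valued function of $X_i$, and suppose that (\ref{canon}) holds. Then
\begin{align*}
C_W(X_1,X_2)\geq{}&\frac12\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j}\\
&-\KL\big({\bf P}_{Y_1+Y_2}\,\big\|\,G(0,2(I_n+D))\big).
\end{align*}
\end{proposition}

For scalars, Sula and Gastpar \cite[Theorem~1]{sglower} prove this bound with the relative entropy of the pair from its Gaussian counterpart in place of that of the sum, and they ask for a bound for general vectors. By data processing, the term subtracted here is no larger than theirs.

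\section{Proofs of Main Results}\label{proofs}

\subsection{Two Standard Facts and the Converse}

We use the following textbook facts \cite{ct}.

(A1) Mutual information is nonnegative and satisfies the chain rule and the data processing inequality.

(A2) {\it Maximum entropy.} Let $U$ be $\R^n$-valued with finite second moments and finite entropy. Let $\hat U$ be a function of $W$ with $\E[(U-\hat U)(U-\hat U)^T]\leq K$. Then
\[
H(U|W)\leq\tfrac12\ln\det(2\pi eK).
\]
Equality holds if $U-\hat U\in G(0,K)$ is independent of $W$. For $K>0$ it holds only then.

For completeness we recall why. Let $K>0$ and $H(U|W)>-\infty$. The mean relative entropy of ${\bf P}_{U|W}$ from $G(\hat U,K)$ equals
\[
\tfrac12\ln\det(2\pi K)+\tfrac12\E\big[(U-\hat U)^TK^{-1}(U-\hat U)\big]-H(U|W).
\]
It is nonnegative and vanishes only when the two distributions agree almost surely, and the expectation shown is at most $n$. For singular $K$, use $K+\epsilon I_n$ and let $\epsilon\downarrow0$.

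\begin{lemma}\label{key}
Let $Y_1,Y_2$ be $\R^n$-valued, square-integrable, and conditionally independent given $W$. If $H(Y_1+Y_2)$ is finite, then
\[
H(Y_1+Y_2|W)\leq\tfrac12\ln\det\big(2\pi e\,Q_{Y_1-Y_2}\big).
\]
\end{lemma}

{\bf Proof:} Let $N_i=Y_i-\E[Y_i|W]$. Conditional independence gives $\E[N_1N_2^T]=0$, and therefore
\[
Q_{N_1+N_2}=Q_{N_1-N_2}=Q_{Y_1-Y_2}-Q_{\E[Y_1-Y_2|W]}\leq Q_{Y_1-Y_2}.
\]
Apply (A2) to $U=Y_1+Y_2$ and $\hat U=\E[U|W]$, for which $U-\hat U=N_1+N_2$. \hfill$\blacksquare$

{\it The converse.} In the setting of Theorem~\ref{main}, let $n\geq1$ and let $W$ be admissible. The sum $Y_1+Y_2$ is Gaussian, so data processing, Lemma~\ref{key} and (\ref{sumdiff}) give
\begin{align}
I(X_1,X_2;W)&\geq I(Y_1+Y_2;W)\nonumber\\
&\geq\frac12\ln\frac{\det Q_{Y_1+Y_2}}{\det Q_{Y_1-Y_2}}
=\frac12\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j}. \label{converse}
\end{align}

\subsection{Proof of Theorem~\ref{main}}

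(a) By the chain rule,
\[
I(X_1,X_2;W)=I(Y_1,Y_2;W)+I(P;W|Y_1,Y_2).
\]
This gives the first inequality and its equality case. Next, expand $I(Y_2;Y_1,W)$ in both orders and add $I(Y_1;W)$, to get
\begin{align*}
&I(Y_1,Y_2;W)+I(Y_1;Y_2)\\
&\qquad=I(Y_1;W)+I(Y_2;W)+I(Y_1;Y_2|W).
\end{align*}
Since $I(Y_1;Y_2)$ is finite, this says
\begin{equation}
I(Y_1,Y_2;W)=L(W)+I(Y_1;Y_2|W), \label{gap}
\end{equation}
and the second inequality follows.

Now let $Y_1,Y_2$ be conditionally independent given $W$, and write $Q=Q_V$. Then $\E\big[\E[Y_1|W]\,\E[Y_2|W]^T\big]=\E[Y_1Y_2^T]=D$. With the definition of $V$, this gives
\[
\E[Y_1V^T]=D^{1/2},\qquad\E[Y_2V^T]=D^{1/2}Q.
\]
If $Qa=0$, then $V^Ta=0$ almost surely, so $D^{1/2}a=0$ and $a=0$. Hence $Q>0$. The residuals
\[
Y_1-D^{1/2}Q^{-1}V,\qquad Y_2-D^{1/2}V
\]
have zero mean, are uncorrelated with $V$, and have variances $K_1(Q)$ and $K_2(Q)$. Variances are positive semidefinite, so $Q\in\QQ$. By (A2),
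\begin{equation}
H(Y_i|W)\leq\tfrac12\ln\det\big(2\pi eK_i(Q)\big),\qquad i=1,2. \label{each}
\end{equation}
Since $H(Y_1,Y_2)=n\ln(2\pi e)+\frac12\sum_j\ln(1-d_j^2)$, this proves (\ref{param}).

In the jointly Gaussian case with $W$ in $\R^n$, $V$ is an affine function of $W$, invertible because $Q>0$. The residuals are then Gaussian and independent of $W$, so (\ref{each}) and (\ref{param}) are equalities.

(b) The first claim follows from (\ref{gap}). In (\ref{real}), each $Y_i$ has variance $I_n$ by the definition of $K_i$, and
\[
\E[Y_1Y_2^T]=D^{1/2}Q^{-1}QD^{1/2}=D.
\]
So $(X_1,X_2)$ has the required Gaussian distribution. The RVs $W$, $(Z_1,P_1)$, $(Z_2,P_2)$ are independent, so $W$ is admissible. Finally $V=W$, and all the stated conditions for equality in (\ref{chain}) and (\ref{param}) hold.

(c) The diagonal entries of $D\leq Q\leq D^{-1}$ give $d_j\leq Q_{jj}\leq d_j^{-1}$, so $Q^*\in\QQ$. The Cauchy--Schwarz inequality, applied to the $j$th columns of $Q^{1/2}$ and $Q^{-1/2}$, gives $(Q^{-1})_{jj}\geq1/Q_{jj}$. Hence, for $i=1,2$, each diagonal entry of $K_i(Q)$ is at most the corresponding entry of the diagonal matrix $K_i(Q^*)$. By Hadamard's inequality, the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. Thus $\det K_i(Q)\leq\det K_i(Q^*)$, and $F(Q)\geq F(Q^*)$. Attainment follows from (b). (This is a matrix form of the entropy argument used for (c) in \cite{cvs}. It is not needed for (d).)

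(d) If $n=0$, a constant $W$ is admissible. If $n\geq1$, the lower bound is (\ref{converse}). For $Q=I_n$, realization (\ref{real}) reads $Y_i=D^{1/2}W+Z_i$ with $Z_i\in G(0,I_n-D)$, and
\begin{align}
I(X_1,X_2;W)&=H(Y_1,Y_2)-H(Z_1,Z_2)\nonumber\\
&=\frac12\sum_{j=1}^n\ln\frac{1-d_j^2}{(1-d_j)^2}, \label{direct}
\end{align}
which equals (\ref{formula}). \hfill$\blacksquare$

\subsection{Proofs of the Propositions}

{\bf Proof of Proposition~\ref{unique}:} If $W$ has the stated form, then (\ref{direct}) applies unchanged.

Conversely, suppose $W$ attains (\ref{formula}), so both inequalities in (\ref{converse}) are equalities between finite numbers. Put $U=Y_1+Y_2$ and $T=Y_1-Y_2$. The RVs $U,T,P$ are jointly Gaussian and uncorrelated, hence independent. The first equality gives $I(T,P;W|U)=0$, so $(T,P)$ is independent of $(U,W)$.

Let $M=\E[U|W]$ and $N=U-M$. The second equality and (A2) show that $N\in G(0,2(I_n-D))$ is independent of $W$. Thus $W,N,T,P$ are mutually independent. Dividing characteristic functions in $U=M+N$ gives $M\in G(0,4D)$. Set
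\[
W^*=\tfrac12D^{-1/2}M,\quad Z_1=\tfrac12(N+T),\quad Z_2=\tfrac12(N-T).
\]
Then $W^*\in G(0,I_n)$ and $Y_i=D^{1/2}W^*+Z_i$. Since $N$ and $T$ are independent with the same distribution $G(0,2(I_n-D))$, the RVs $Z_1,Z_2$ are independent with distribution $G(0,I_n-D)$. \hfill$\blacksquare$

{\bf Proof of Proposition~\ref{nongauss}:} Let $\kappa$ denote the relative entropy in the statement. If $\kappa=\infty$, there is nothing to prove. Otherwise, by (\ref{sumdiff}),
\[
H(Y_1+Y_2)=\tfrac12\ln\det\big(2\pi e\,Q_{Y_1+Y_2}\big)-\kappa.
\]
Lemma~\ref{key} does not assume Gaussian RVs. So (\ref{converse}) holds for every admissible $W$, with $\kappa$ subtracted in its second line. \hfill$\blacksquare$

\section{Concluding Remarks}

For two jointly Gaussian vectors, the converse for Wyner's common information requires only the information that $W$ carries about the sum of the canonical variables. The parametrization of Gaussian realizations is not needed to find the optimum. On the contrary, the matrix inequality $F(Q)\geq F(I_n)$ on $\QQ$ follows by applying (\ref{converse}) to (\ref{real}). The argument relies on the two estimation errors being uncorrelated. We make no claim here about the relaxed problem of \cite{sg}, or about the further statements of \cite{cvs} on the lossy Gray and Wyner rate region.

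\end{document}
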